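# Context Saves a Square Root of the Degree: The Optimal Exponent for Local Substructure Encodings in Fixed-Depth $K$-hop GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

$K$-hop message-passing GNNs become more expressive when each node carries an encoding of its ego-network and also reads the encodings around it. Yao et al. formalized this as the SEK 1-WL test and asked for cheaper ways to make ego-networks distinguishable. We determine how short the encoding can be.

Consider graphs of maximum degree $r$, with $K$ fixed and $r\to\infty$. Describing a $K$-hop ego-network takes $r^{K+1+o(1)}$ bits. We construct a deterministic, local, isomorphism-invariant encoding of $r^{K+1/2+o(1)}$ bits from which two SEK iterations recover every ego-network exactly. The exponent is optimal: no local encoding with a smaller exponent lets any fixed number of iterations match the Subgraph 1-WL test, for nodes or for whole graphs. For non-local encodings and unlimited depth we prove the weaker lower bound $r^{(2K+1)/6-o(1)}$, when $K\ge3$. As a by-product, the number of radius-$K$ balls of finite or infinite vertex-transitive graphs of degree at most $r$ is $\exp(r^{K+1/2+o(1)})$.

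## 1 Introduction

Message-passing graph neural networks (GNNs) distinguish no more graphs than the 1-dimensional Weisfeiler-Lehman (1-WL) test [18, 25]. Two common remedies use the $K$-hop ego-network of each node. $K$-hop GNNs aggregate over its nodes, grouped by distance [8]. Subgraph GNNs process it as a graph [28, 29], and their idealized form is the Subgraph 1-WL test. The first remedy is cheaper, but it misses edges inside the ego-network.

Yao, Wang, Zhang and Liang [26] proposed to close this gap with a *substructure encoding function* $f$. In their SEK 1-WL test, a node receives its own encoding together with its *context*, the encodings of the nodes within $K$ hops. They build $f$ from a few steps of a random walk and state that the resulting test is stronger than Subgraph 1-WL [26, Theorem 2]. Their argument assumes that $f$ captures the internal structure of the ego-network. Their conclusion asks for mechanisms that do this at lower cost.

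Context could reduce the cost a great deal. If nearby nodes had distinct identifiers, each node would only need to list its own neighbors. An invariant encoding cannot always supply such identifiers, and on a vertex-transitive graph it gives every node the same value. This leads to our question:

***How many bits must a substructure encoding carry for contextualized $K$-hop message passing to match Subgraph 1-WL?***

Let $r$ bound the degree, and put $M=(r-1)^{K+1/2}$. Our contributions are the following.

- We construct a local encoding of $O(M\log^2M)$ bits with which two SEK iterations recover every ego-network. For any prescribed $T$, an encoding of this size lets $T+1$ iterations simulate $T$ iterations of Subgraph 1-WL (Theorem 1).
- For even $r$ and $M\to\infty$, we show that local encodings need $M^{1-o(1)}$ bits, whatever their radius and whatever the fixed depth. For $K=1$ the optimum lies between $\Omega(r^{3/2})$ and $O((r\log r)^{3/2})$ (Theorem 2).
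- For even $r$ and $K\ge3$, we show that $M^{1/3-o(1)}$ bits are needed even by non-local encodings at unlimited depth (Theorem 3).
- For even $r$, we deduce that the random-walk encoding of [26], with standard aggregators, cannot match Subgraph 1-WL at fixed depth with fewer than $M^{1/2-o(1)}$ steps. This is exponential in $K$ (Corollary 3).

| Setting (fixed $K$, $r\to\infty$) | Lower bound | Upper bound |
|---|---|---|
| $f(v)$ alone determines the ego-network | $r^{K+1-o(1)}$ | $r^{K+1+o(1)}$ |
| Context, local $f$, fixed depth | $r^{K+1/2-o(1)}$ | $r^{K+1/2+o(1)}$ |
| Context, any $f$, unlimited depth, $K\ge3$ | $r^{(2K+1)/6-o(1)}$ | $r^{K+1/2+o(1)}$ |

*Table 1: Bits per node for one deterministic encoding that works on all graphs of maximum degree at most $r$.*

## 2 Preliminary

### 2.1 Notation

Fix $r\ge3$ and $K\ge1$. Graphs are simple, undirected and of maximum degree at most $r$. They are finite, except that Cayley graphs and vertex-transitive graphs may be infinite. We write $\{\!\{\cdot\}\!\}$ for a multiset, $[n]$ for $\{1,\dots,n\}$, and $\log$ for $\log_2$.

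The set of nodes at shortest-path distance $k$ from $v$ is $\mathcal N_G^k(v)$. The ego-network $G_v^K$ is the subgraph induced by the nodes within distance $K$ of $v$, rooted at $v$. It has at most
$$N:=1+r\sum_{k=0}^{K-1}(r-1)^k$$
nodes. Note that $M=(r-1)^{K+1/2}=\Theta(N\sqrt r)$. Implied constants are absolute unless stated otherwise.

### 2.2 Weisfeiler-Lehman tests

**Definition 1.** (***Encoding function***) An encoding function $f$ assigns a value $f(v)$ to each node of each graph, and these values are preserved by isomorphisms. It has *size $b$* if it takes at most $2^b$ values. It has *radius $R$* if $f(v)$ depends only on the rooted isomorphism type of $G_v^R$. It is *local* if it has finite radius.

As in [26, Definition 2], $f$ may look beyond the $K$-hop ego-network. Both tests below start from a constant coloring and use an injective hash.

**Definition 2.** (***SEK 1-WL test*** [26]) Given $f$, the colors are
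$$\chi^t(v)=\operatorname{hash}\Big(\chi^{t-1}(v),\ f(v),\ \{\!\{f(u):u\in G_v^K,\,u\ne v\}\!\},\ \big(\{\!\{\chi^{t-1}(u):u\in\mathcal N_G^k(v)\}\!\}\big)_{k\in[K]}\Big).$$

**Definition 3.** (***Subgraph 1-WL test*** [26, 29]) The color $\sigma^t(v)$ is the hash of the isomorphism type of the rooted graph $G_v^K$ with its nodes colored by $\sigma^{t-1}$.

Our lower bounds also hold if Definition 3 forgets the root. A test *distinguishes* two graphs if their multisets of colors differ.

**Definition 4.** (***Optimal encoding size***) We say that $f$ *matches Subgraph 1-WL at depth $T$* if $\chi^T$ distinguishes every pair of graphs that $\sigma^1$ distinguishes. Let $b(r,K)$ be the least size of a local $f$ that matches at some depth. The radius and the depth may depend on $r$ and $K$, but not on the input graphs.

## 3 How to design a short substructure encoding function

We begin with the cost of ignoring context. An edge list describes an ego-network in $O(rN\log N)$ bits, and little can be saved.

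**Proposition 1.** *For large $r$, if $f(v)$ determines the rooted isomorphism type of $G_v^K$, then $f$ has size $\Omega(rN)$.*

*Proof.* Take the radius-$K$ ball of the $r$-regular tree. For each node at depth $K-1$, place an arbitrary graph on $r-1$ of its children. This gives at least $2^{\binom{r-1}{2}(r-1)^{K-1}}$ ego-networks. A rooted isomorphism between two of them is an automorphism of the tree, and there are at most $r^N$ of those. ∎

Context removes a factor of $\sqrt r$, up to logarithms.

**Theorem 1.** *For all $r\ge3$ and $K,T\ge1$ there is an encoding function of radius $O(TK)$ and size*
$$O\big(M\log^{3/2}M+N\log^2N\big)=O(M\log^2M)$$
*such that $\chi^{t+1}(v)$ determines $\sigma^t(v)$ for every $t\in[T]$, by a rule independent of the graph. In particular, $\chi^2(v)$ determines $G_v^K$ up to rooted isomorphism.*

Appendix A.1 contains the proof. An edge lies in up to $N$ ego-networks and occupies some position in each. We order these positions, choose a threshold $D$, and store two kinds of information.

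**Storing a few positions of each edge.** A node records the $D$ smallest positions of each edge incident with it. This takes $rD$ entries.

**Storing a few overlaps.** Suppose that the position of an edge in $G_x^K$ is not among its $D$ smallest. Then at least $D$ other ego-networks hold that edge in a smaller position. Sampling nearby ego-networks at a rate of about $1/D$ finds one of them for every such edge. Node $x$ records how the sampled ego-networks overlap its own, which takes about $N^2/D$ entries. An overlap is described by its *nodes*, yet it transfers all of its *edges*.

The decoder starts from the stored positions and copies each edge to larger and larger positions. The two costs balance at $D\approx N/\sqrt r$.

The construction looks outside $G_x^K$. Already for $K=1$, this cannot be avoided.

**Proposition 2.** *Let $K=1$ and let $r$ be large. An encoding function of radius $1$ that matches Subgraph 1-WL at some depth has size $\Omega(r^2)$.*

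*Proof.* Put $m=\lfloor r/4\rfloor$. Double each node of the complete bipartite graph $K_{m,m}$, and replace each edge by one of the two matchings between the corresponding pairs. This gives at least $2^{m^2}/(4m)!$ non-isomorphic $m$-regular bipartite graphs. Add to each an apex adjacent to all its nodes.

All non-apex nodes in all these graphs have isomorphic ego-networks. If two apexes receive the same encoding, induction on $t$ shows that $\chi^t$ does not distinguish their graphs. But $\sigma^1$ does, since the ego-network of the apex is the whole graph. ∎

## 4 How short a substructure encoding can be

Increasing the radius or the fixed depth does not improve the exponent in Theorem 1.

**Theorem 2.** *Let $\varepsilon>0$, let $r\ge4$ be even, and let $M$ be sufficiently large in terms of $\varepsilon$. Let $f$ be a local encoding function that takes at most $2^{M^{1-\varepsilon}}$ values on regular graphs. Then for every $T$:*

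1. *there are nodes $u,v$ of finite regular graphs with $\chi^T(u)=\chi^T(v)$ and with non-isomorphic $K$-hop ego-networks;*
2. *there are two finite graphs that $\sigma^1$ distinguishes and $\chi^T$ does not.*

*For $K=1$ and every sufficiently large $r$, the same holds with $cr^{3/2}$ in place of $M^{1-\varepsilon}$, where $c>0$ is absolute.*

The proof is in Appendix A.2. It rests on the fact that an ego-network in a Cayley graph displays the relations of length $2K+1$. Just below Gromov's critical density $1/2$, almost $(r-1)^{(2K+1)/2}=M$ such relations can be switched on and off independently. The graphs in part 2 depend on $f$ and $T$, and need not be connected or regular.

**Corollary 1.** *For even $r$, $b(r,K)=M^{1+o(1)}$ as $M\to\infty$. For fixed $K$ and all $r\to\infty$, $b(r,K)=r^{K+1/2+o(1)}$. Moreover, $\Omega(r^{3/2})\le b(r,1)\le O((r\log r)^{3/2})$.*

*Proof.* Combine Theorems 1 and 2. For odd $r$, use $b(r,K)\ge b(r-1,K)$. ∎

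The cost stays exponential in $K$ when $f$ sees the whole graph and refinement continues indefinitely.

**Theorem 3.** *Let $\varepsilon>0$, let $r\ge4$ be even, let $K\ge3$, and let $M$ be sufficiently large in terms of $\varepsilon$. For every encoding function of size $M^{1/3-\varepsilon}$, local or not, there are two finite $r$-regular vertex-transitive graphs that $\sigma^1$ distinguishes and no $\chi^t$ does.*

Appendix A.3 gives the proof. Our bounds also answer a counting question that does not involve GNNs.

**Corollary 2.** *Let $\nu(r,K)$ be the number of isomorphism types of radius-$K$ balls in finite or infinite vertex-transitive graphs of degree at most $r$. Then $\log\nu(r,K)$ satisfies all three estimates of Corollary 1. In particular, the number of graphs that occur as the neighborhood of a node in such a graph lies between $2^{\Omega(r^{3/2})}$ and $2^{O((r\log r)^{3/2})}$.*

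*Proof.* The encoding of Theorem 1 is local, so it applies to an infinite graph through a large finite ball. On a vertex-transitive graph it is constant. The decoder in Appendix A.1 reads only $f(v)$ and the *set* of nearby encodings, so this one value determines the ball. The lower bounds are the counts of Cayley graphs in Appendix A.2. ∎

## 5 Space and time complexity

Features of bounded precision have small size in the sense of Definition 1, so our lower bounds apply to them. They also apply to the random-walk features of [26], even when these are computed exactly.

Let $H^{(t)}$ be the $t$-step transition matrix of the walk on $G$ with a self-loop added at every node. For each $t\le l$, the encoding in [26, Eq. (1)] lists $H^{(t)}_{vv}$. For each hop $k\le K$ it also lists an aggregate of the entries from $v$ to $\mathcal N^k_G(v)$, and an aggregate of the entries within $\mathcal N^k_G(v)$.

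**Corollary 3.** *Let $\varepsilon>0$, let $r\ge4$ be even, and let $M$ be sufficiently large in terms of $\varepsilon$. Use the encoding above, with sum, mean, minimum or maximum as aggregators. If $l\le M^{1/2-\varepsilon}$, it matches Subgraph 1-WL at no fixed depth. If $K\ge3$ and $l\le M^{1/6-\varepsilon}$, a single pair of $r$-regular graphs shows this for all depths.*

*Proof.* The encoding is local and has $(2K+1)l$ coordinates. On an $s$-regular graph with $s\le r$, each coordinate is a multiple of $(s+1)^{-l}$ in $[0,N]$, possibly divided by an integer at most $N^2$. So its values on regular graphs fit in $O(l^2\log^2M)$ bits. Apply Theorems 2 and 3, noting that the proof of Theorem 3 evaluates $f$ only on regular graphs. ∎

In particular, the comparison with Subgraph 1-WL in [26, Theorem 2] fails for walks of $2K$ steps, the length that [26, Theorem 1] derives from random regular graphs.

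For fixed $r$, $K$ and $T$, our encoding can be computed in time linear in the number of nodes. It uses isomorphism tests and exhaustive search, and we claim no useful bound on the constant. Our lower bounds concern one deterministic function that works for all inputs. They do not rule out short random fingerprints, which separate a pair of graphs chosen in advance with high probability.

## 6 Related Work

Feng et al. [8] bound $K$-hop message passing by 3-WL and strengthen it with peripheral subgraphs. Papp and Wattenhofer [21] study GNNs that receive the full isomorphism type of each ego-network, which is the setting of Proposition 1. Other work limits particular encodings: spectral invariants [27], truncated positional encodings [9], and walk counts from one node [10]. Theorem 2 applies to all local encodings at once, and Theorem 1 attains its exponent.

Distributed computing studies how short advice helps nodes to learn a graph [3, 11]. The work closest to our upper bound is that of Bousquet et al. [5], who spread a graph description over neighborhoods to obtain subquadratic certificates. In these models, identifiers or advice can tell symmetric nodes apart, which an encoding function cannot do. Gaining a square root by pairing constraints through a shared element is also familiar from the analysis of constraints of odd arity [2].

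On the algebraic side, Joshi [14] gives obstructions to being a neighborhood in a finite vertex-transitive graph. Potočnik, Spiga and Verret [22] count vertex-transitive graphs by their order. Guyot [13] uses small cancellation to obtain many labeled balls in the space of marked groups. We know of no earlier determination of the exponent in Corollary 2.

Our proofs borrow several tools. Lemma 1 is a variant of Linial's color reduction [15]. The density $1/2$ is due to Gromov [12], and the multiplicity calculation in Lemma 4 is Ollivier's [19]. We combine it with a deletion step and with planar separators. Triangular presentations with links of girth six go back at least to Edjvet and Howie [7]. Lemma 7 combines the linked-cluster expansion (see [23]) with mass transport [4].

## 7 Conclusion

For local encodings at fixed depth, context lowers the cost of matching Subgraph 1-WL from $r^{K+1+o(1)}$ to $r^{K+1/2+o(1)}$ bits per node, and no further. Two iterations already achieve the optimal exponent.

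Three questions remain. First, we have not determined the exponent at unlimited depth. Theorem 3 would reach $M^{1-o(1)}$ if the balls in Lemma 5 occurred in finite quotients at densities near $1/2$. Hyperbolicity alone does not supply such quotients, in view of the recently announced hyperbolic group that is not residually finite [20]. Second, our lower bounds compare with the exact Subgraph 1-WL test, and its approximations by a base GNN might be cheaper to match. Third, it would be useful to attain Theorem 1 with an efficient encoder.

## A Appendix

### A.1 Proof of Theorem 1

We first give the nodes short names. We then show that few automorphisms and few overlaps suffice. Finally, we define the encoding and its decoder.

**Lemma 1.** *There is an encoding function $\operatorname{name}$ of radius $O(TK)$ and size $O(\log N)$ such that any two nodes with the same name and at distance at most $8K$ have the same color $\sigma^T$.*

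*Proof.* The color $\sigma^T(x)$ is determined by $G_x^{TK}$, which has at most $N^T$ nodes. So the colors can be numbered by integers $a(x)<2^s$ with $s=N^{2T}$.

Given labels $a(x)<2^s$, let $p(x)$ be the least prime that divides no nonzero difference $a(x)-a(y)$ with $\operatorname{dis}(x,y)\le8K$. At most $sN^8$ primes are excluded, so $p(x)\le(sN^8+2)^2$. Replace $a(x)$ by the pair $(p(x),\,a(x)\bmod p(x))$, which has $O(\log s+\log N)$ bits. If two nodes within distance $8K$ have equal new labels, then they had equal old labels.

One such step leaves $O(T\log N)$ bits. Each further step at least halves the length until it is $O(\log N)$, so $\lceil\log T\rceil$ further steps suffice. Each step adds $8K$ to the radius. ∎

**Lemma 2.** *If a finite group $\Gamma$ acts on a set of at most $N^2$ points, then some $O(\log N)$ elements generate a subgroup with the same orbits.*

*Proof.* Suppose that a subgroup $\Lambda$ has $u>0$ more orbits than $\Gamma$. Call a $\Lambda$-orbit small if it fills at most half of its $\Gamma$-orbit. At least $u$ orbits are small. A uniformly random $g\in\Gamma$ moves a given point of a small orbit out of that orbit with probability at least $1/2$. So some $g$ merges at least $u/2$ orbits with others, and adjoining it lowers $u$ by at least $u/4$. Start from the trivial subgroup and repeat. ∎

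For each rooted isomorphism type of ego-network, fix a model graph whose node set is an initial segment of $[N]$ and whose root is $1$. Let $B_x$ be the model of $G_x^K$. A *chart* at $x$ is a rooted isomorphism $\varphi:G_x^K\to B_x$.

**Definition 5.** (***Position***) For an edge $e$, let $C(e)$ be the set of nodes $x$ such that $e$ is an edge of $G_x^K$. For $x\in C(e)$, put
$$\operatorname{pos}(x,e)=\big(\operatorname{name}(x),\ \min_\varphi\varphi(e)\big),$$
where $\varphi$ ranges over the charts at $x$. Pairs and positions are ordered lexicographically. The edge $e$ is *low at $x$* if $\operatorname{pos}(x,e)$ is among the $D$ smallest distinct values of $\operatorname{pos}(\cdot,e)$, where $D=\lceil N\sqrt{(\ln N)/r}\,\rceil$. Otherwise it is *high at $x$*.

Let $w(x,y)$ be the number of nodes common to $G_x^K$ and $G_y^K$.

**Lemma 3.** *Every node $x$ has a set $Y$ of nodes within distance $2K$ such that:*

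1. *for every edge $e$ that is high at $x$, some $y\in Y\cap C(e)$ has $\operatorname{pos}(y,e)<\operatorname{pos}(x,e)$;*
2. *$\sum_{y\in Y}w(x,y)\le6N^2(\ln N)/D$.*

*Proof.* Each node of $G_x^K$ lies in at most $N$ ego-networks, so $\sum_yw(x,y)\le N^2$. Each high edge has at least $D$ suitable nodes $y$, all within distance $2K$ of $x$.

Put $p=3(\ln N)/D$. If $p\ge1$, take all nodes within distance $2K$. Otherwise take each of them independently with probability $p$. Condition 1 fails with probability at most $\binom N2N^{-3}<1/2$. By Markov's inequality, condition 2 fails with probability at most $1/2$. So some choice satisfies both. ∎

**The encoding.** A *fact* is a pair $(a,\{i,j\})$, where $a$ is a name and $i,j\in[N]$. In particular, positions are facts. A *rule* is a triple $(a,a',\pi)$, where $a,a'$ are names and $\pi$ is a partial injection of $[N]$. It turns a fact $(a,\{i,j\})$ with $i,j\in\operatorname{dom}\pi$ into the fact $(a',\{\pi(i),\pi(j)\})$.

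At a node $x$, choose a chart $\varphi$, a set $Y$ as in Lemma 3, and a chart $\psi_y$ at each $y\in Y$. Also choose elements as in Lemma 2 for the rooted automorphism group of $B_x$ acting on the edges of $B_x$. The resulting *record* has four parts:

- **Header:** $\operatorname{name}(x)$, and the list of $\operatorname{name}(\varphi^{-1}(i))$ over the nodes $i$ of $B_x$.
- **Facts:** the $D$ smallest positions of each edge incident with $x$, or all its positions if there are fewer.
- **Symmetry rules:** $(\operatorname{name}(x),\operatorname{name}(x),\alpha)$ for each chosen automorphism $\alpha$.
- **Overlap rules:** $(\operatorname{name}(y),\operatorname{name}(x),\varphi\circ\psi_y^{-1})$ for each $y\in Y$. This partial map has $w(x,y)\ge1$ entries.

Every entry takes $O(\log N)$ bits. The number of entries is
$$O\big(N+rD+N\log N+N^2(\log N)/D\big)=O\big(N\sqrt{r\log N}+N\log N\big),$$
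which gives the stated size.

Let $f(x)$ be the lexicographically least record over all permitted choices. The set of possible records depends only on the isomorphism type of $G_x^{3K}$ with its names. Hence $f$ is isomorphism-invariant and has radius $O(TK)$.

**The decoder.** The color $\chi^2(v)$ determines $f(v)$ and the set of records of all nodes within distance $2K$ of $v$. Collect the facts in these records and close them under the rules in these records. We claim that the derived facts with name $\operatorname{name}(v)$ are exactly the edges of $B_v$.

*Every derived fact is true.* Each name in the collected records belongs to a node within distance $4K$ of $v$. By Lemma 1, all such nodes with a given name $a$ have the same model. Call $(a,\{i,j\})$ true if $\{i,j\}$ is an edge of that model. Stored facts are true. Rules preserve truth, because charts are isomorphisms and ego-networks are induced subgraphs.

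*Every edge is derived.* Fix an edge $e$ of $G_v^K$. Its endpoints and all nodes of $C(e)$ lie within distance $2K$ of $v$, so their records have been collected. We show by induction on $\operatorname{pos}(x,e)$ that $(\operatorname{name}(x),\varphi(e))$ is derived for every $x\in C(e)$ and every chart $\varphi$ at $x$.

For fixed $x$, the edges $\varphi(e)$ form one orbit of the rooted automorphism group of $B_x$. By the symmetry rules of $x$, it is enough to derive one of them. If $e$ is low at $x$, one of them is stored at the endpoints of $e$. If $e$ is high at $x$, then $f(x)$ contains an overlap rule from some $y\in C(e)$ of smaller position. By induction, $(\operatorname{name}(y),\psi_y(e))$ is derived, and the rule turns it into a fact of the required form. Taking $x=v$ proves the claim.

Thus $\chi^2(v)$ determines $B_v$, and therefore $\sigma^1(v)$.

**Further iterations.** Let $2\le t\le T$, and assume that $\chi^t$ determines $\sigma^{t-1}$. Then $\chi^{t+1}(v)$ determines $B_v$, the header of $v$, and the set of pairs $(\operatorname{name}(u),\sigma^{t-1}(u))$ for $u\in G_v^K$. Since $\sigma^T$ refines $\sigma^{t-1}$, Lemma 1 shows that these pairs define a map from names to colors. Applying this map to the header makes $B_v$ a copy of $G_v^K$ colored by $\sigma^{t-1}$. This determines $\sigma^t(v)$. ∎

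### A.2 Proof of Theorem 2

We construct almost $M$ independent relators and show that their subsets give many different ego-networks. Two of the resulting Cayley graphs must receive the same encoding. We then pass from this pair to finite graphs.

Let $r\ge4$ be even, $q=r-1$ and $L=2K+1$, so that $q^L=M^2$. Words are written in $r/2$ generators and their inverses. For a set $S$ of words, $\Gamma_S$ is the group with these generators and with relators $S$. Its Cayley graph is $X_S$, and its identity is $o$.

We use two standard results.

- **Van Kampen's lemma** [17, Chapter V]. A nonempty cyclically reduced word that is trivial in $\Gamma_S$ is the boundary word of a reduced diagram. This is a connected, simply connected plane complex whose faces read relators, in which no two faces are mirror images across a common edge.
- **Planar separators** [16]. For $h\ge1$, deleting $O(n/\sqrt h)$ suitable nodes from an $n$-node planar graph leaves components with at most $h$ nodes each.

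**Lemma 4.** *Fix $0<\delta\le d$ with $2d+4\delta\le1$. If $q^L$ is sufficiently large in terms of $d$ and $\delta$, there is a set $W$ of at least $q^{dL}/2$ cyclically reduced words of length $L$ such that:*

*(a) no word of length at least $(d+\delta)L$ occurs in two different places in the cyclic words of $W$, where a place is a member of $W$, a starting point and a reading direction;*

*(b) for every $S\subseteq W$, each nonempty cyclically reduced word of length at most $L$ that is trivial in $\Gamma_S$ is a cyclic shift of a member of $S$ or of its inverse.*

*Proof.* Let $h\ge2/\delta$ be an integer, depending only on $\delta$, so large that the separator theorem deletes at most $\delta n/4$ nodes.

**Patterns.** A *pattern* has $F$ polygons, where $1\le F\le h$. Each polygon has $L$ cyclically ordered slots and is assigned a variable. Several polygons may share a variable. The *type* of a slot is the pair consisting of its variable and its index in $[L]$.

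A pattern also has at most $h$ *gluings*. A gluing matches two cyclic intervals of slots of equal length, in the same or in opposite directions. We require that all these intervals are disjoint and that matched slots have different types. Let $I$ be the number of matched pairs of slots. There are at most $C_hL^{3h}$ patterns, where $C_h$ depends only on $h$.

Given a list of words, a *filling* assigns distinct list entries to the variables so that matched slots agree. This means equal letters for a gluing in the same direction, and inverse letters for a gluing in opposite directions. We will find a list for which every pattern that has a filling satisfies
$$I<dL(F-1)+\delta L.\tag{1}$$

**Random choice and deletion.** Draw $\lfloor q^{dL}\rfloor$ cyclically reduced words of length $L$, uniformly and independently. There are at least $rq^{L-2}(q-1)$ such words. If $\kappa$ specified letters are each prescribed in advance or by earlier letters, at most $rq^{L-1-\kappa}$ words qualify. So a random word qualifies with probability at most $2q^{-\kappa}$.

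Take a pattern that violates (1). Number its variables so that their multiplicities satisfy $m_1\ge\dots\ge m_z\ge1$, and put $m_{z+1}=0$. Let $\kappa_i$ count the indices $p$ for which some slot of type $(i,p)$ is matched to a slot of lexicographically smaller type. Charging each matched pair to its slot of larger type gives $I\le\sum_im_i\kappa_i$. With $s_i=\sum_{j\le i}(dL-\kappa_j)$, we obtain
$$\sum_i(m_i-m_{i+1})s_i=\sum_im_i(dL-\kappa_i)\le dLF-I\le(d-\delta)L.$$
The weights $m_i-m_{i+1}$ are nonnegative and sum to $m_1\ge1$. Since $d\ge\delta$, some $i$ has $s_i\le(d-\delta)L$. Fix such an $i$.

Consider the $i$-tuples of distinct list entries that satisfy all constraints among the first $i$ variables. Their expected number is at most $2^iq^{s_i}\le2^hq^{(d-\delta)L}$. Deleting the first entry of each such tuple destroys every filling of the pattern.

Do this for every pattern that violates (1). The expected number of deletions is at most $2^hC_hL^{3h}q^{(d-\delta)L}$. This is $o(q^{dL})$ as $q^L\to\infty$, because $L\le\log q^L$. So some outcome leaves a list $W$ of at least $q^{dL}/2$ entries for which (1) holds.

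**Proof of (a).** Two occurrences of a word of length $s\le L$ give two polygons and one gluing with $I=s$. Matched slots have different types, because the places differ and no letter equals its own inverse. By (1), $s<(d+\delta)L$. In particular, the entries of $W$ are distinct words.

**Proof of (b).** Let $\Delta$ be a reduced diagram over $W$ that is homeomorphic to a disc. Let it have $F$ faces and $I$ interior edges, so that $|\partial\Delta|=LF-2I$. It has no vertex of degree one, since the relators are cyclically reduced. If $F=1$, it is therefore a single polygon. We show that $|\partial\Delta|>L$ whenever $F\ge2$.

Suppress the vertices of degree two, and call the resulting edges *arcs*. By Euler's formula there are at most $3F$ arcs. Any set of between $1$ and $h$ faces, with at most $h$ interior arcs between them, forms a pattern that has a filling. Indeed, two matched slots of the same type would make their faces mirror images.

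If $2\le F\le1/(2\delta)$, then all of $\Delta$ is such a pattern, and (1) gives
$$|\partial\Delta|>L+(1-2d)L(F-1)-2\delta L>L.$$

Now let $F>1/(2\delta)$. Form the planar graph whose nodes are the faces and the interior arcs, with each arc joined to the faces on its two sides. It has at most $4F$ nodes. Delete at most $\delta F$ of them so that all components have at most $h$ nodes.

In a component with $F'$ faces, the arcs running between these faces contain at most $dLF'$ edges, by (1). Every other interior edge lies on a deleted face or a deleted arc, and each of these has at most $L$ edges. Hence $I\le(d+\delta)LF$, and
$$|\partial\Delta|\ge(1-2d-2\delta)LF\ge2\delta LF>L.$$

Finally, take a word as in (b) and a reduced diagram for it over $S$. The diagram contains at least one disc component, and the boundary lengths of its disc components sum to at most $L$. So it consists of exactly one face. ∎

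**Lemma 5.** *Let $W$ be as in Lemma 4, and put $k=\lceil(d+\delta)L/2\rceil$. For every $S\subseteq W$, the graph $X_S$ is simple and $r$-regular, and $|\mathcal N^j(o)|=rq^{j-1}$ for $j\in[K]$. The logarithm of the number of unrooted isomorphism types among the $K$-hop ego-networks of these graphs is at least*
$$\tfrac12q^{dL}-2q^k\log r-\log N.\tag{2}$$

*Proof.* By Lemma 4(b), no nonempty reduced word of length at most $2K$ is trivial in $\Gamma_S$. So $X_S$ is simple and $r$-regular, and the nodes of the ego-network of $o$ are the reduced words of length at most $K$.

Its edges are those of the prefix tree, together with some *extra edges*. By Lemma 4(b) again, $u$ and $v$ span an extra edge exactly when both have length $K$ and, for some letter $a$, the word $uav^{-1}$ is a cyclic shift of a member of $S$ or of its inverse.

We have $k\le\lceil L/4\rceil\le K$. For each extra edge $uv$, record the pair of length-$k$ prefixes $u',v'$ of its endpoints. Let $P_S$ be the set of these pairs. The word $(v')^{-1}u'$ is a cyclic subword of $uav^{-1}$ of length $2k$. By Lemma 4(a), it identifies the corresponding member of $W$. Hence $P_S$ determines $S$.

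A rooted isomorphism between the ego-networks for $S$ and $S'$ preserves depth, so it preserves the prefix tree. It therefore restricts to an automorphism of the depth-$k$ tree that carries $P_S$ to $P_{S'}$. This tree has at most $2q^k$ non-root nodes, and hence at most $r^{2q^k}$ automorphisms. So each rooted type arises from at most $r^{2q^k}$ of the $2^{|W|}$ subsets. Each unrooted type has at most $N$ rootings, and (2) follows. ∎

For $K=1$, an explicit family avoids the loss of $\varepsilon$.

**Lemma 6.** *For every odd prime $p$, there are at least $2^{p^3}/(6p^2)!$ simple Cayley graphs of degree $6p^2$ whose unrooted 1-hop ego-networks are pairwise non-isomorphic.*

*Proof.* Let $P=\{(s,s^2):s\in\mathbb F_p\}$. A nonzero vector is a difference of two members of $P$ in at most one way. Take generators $a_v,b_v,c_v$ for $v\in\mathbb F_p^2$, and any subset $S$ of the $p^3$ relators
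$$a_v\,b_{v+z}\,c_{v+2z}\qquad(v\in\mathbb F_p^2,\ z\in P).$$

The vertex link of the presentation complex is a disjoint union of three bipartite graphs, one for each corner of the relators. Their edges have differences in $P$, $P$ and $-2P$, respectively. So the link has no parallel edges and no 4-cycles, and its girth is at least six.

Make every face a unit equilateral triangle. All cycles in the link then have length at least $2\pi$. By the link condition and the Cartan-Hadamard theorem [6, Chapters II.4 and II.5], the universal cover is CAT(0).

In this cover, each edge is the unique geodesic between its endpoints, so the Cayley graph is simple. Three mutually adjacent nodes form a geodesic triangle whose angles are at most $\pi/3$. Two of its sides are therefore adjacent in the link, and the triangle bounds a face. Thus the neighbors of $o$ induce exactly the link.

The labeled link determines $S$, and each graph has at most $(6p^2)!$ labelings. The ego-network is the cone over the link, and a cone determines its base up to isomorphism. ∎

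The next lemma replaces a Cayley graph by a difference of two finite graphs. For a real-valued node function $g$, write $g(G)=\sum_{x\in G}g(G,x)$.

**Lemma 7.** *For every Cayley graph $X$ and every $\rho$, there are finite graphs $X^+,X^-$ and an integer $n_0\ge1$ such that*
$$g(X^+)-g(X^-)=n_0\,g(X,o)$$
*for every real-valued encoding function $g$ of radius $\rho$.*

*Proof.* For a finite node set $A$ and $x\in A$, put
$$\hat g(A,x)=\sum_{A':\,x\in A'\subseteq A}(-1)^{|A\setminus A'|}\,g(X[A'],x).$$
Suppose that $A$ contains a node at distance more than $\rho$ from $x$. Adding or removing that node never changes $g(X[A'],x)$, so $\hat g(A,x)=0$.

Let $\mathcal A$ be the finite family of sets that contain $o$ and have diameter at most $2\rho$ in $X$. Möbius inversion on the subsets of the radius-$\rho$ ball gives $g(X,o)=\sum_{A\in\mathcal A}\hat g(A,o)$.

The map $(A,x)\mapsto(x^{-1}A,x^{-1})$ is an involution on the pairs with $x\in A\in\mathcal A$. It preserves $|A|$, and $\hat g(A,x)=\hat g(x^{-1}A,o)$. Therefore
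$$g(X,o)=\sum_{A\in\mathcal A}\frac1{|A|}\sum_{x\in A}\hat g(A,x)=\sum_{A\in\mathcal A}\ \sum_{A'\subseteq A}\frac{(-1)^{|A\setminus A'|}}{|A|}\,g(X[A']).$$

The coefficients do not depend on $g$. Multiply by a common denominator $n_0$. Let $X^+$ be the disjoint union of the graphs $X[A']$ in the positive terms, with the resulting multiplicities, and define $X^-$ likewise from the negative terms. ∎

**Completing the proof.** Choose $d\in(0.45,0.5)$ with $2d>1-\varepsilon$, and put $\delta=(1-2d)/4$. For odd $L\ge3$ we have $k\le\lceil L/4\rceil\le2L/5$. So (2) is at least
$$\tfrac12M^{2d}-O(M^{0.8}\log M)>M^{1-\varepsilon}$$
for large $M$. For the last statement of the theorem, use Lemma 6 instead, with the largest prime $p$ such that $6p^2\le r$. By Bertrand's postulate, this gives more than $2^{cr^{3/2}}$ types.

In both cases we have a family of Cayley graphs with equal sphere sizes up to distance $K$ and pairwise non-isomorphic ego-networks. The family has more members than $f$ has values on regular graphs.

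Let $f$ have radius $R$, and put $\rho=TK+R$. Then $f$, $\chi^T$ and $\sigma^1$ all have radius $\rho$, so they are defined on Cayley graphs.

The radius-$\rho$ ball of a Cayley graph also occurs as a ball in a finite regular graph. To see this, take two copies of the ball, join each node of deficient degree to its copy, and repeat until the graph is regular. Only nodes at distance $\rho$ in the original ball gain edges, and those edges leave the ball. So the value of $f$ on each member of the family is one of its values on finite regular graphs.

By the pigeonhole principle, two members $X_1,X_2$ have the same constant value of $f$. Their sphere sizes agree, so by induction all their nodes have the same color $\chi^t$ for every $t$. Passing to the finite regular graphs just constructed proves part 1.

For part 2, apply Lemma 7 to $X_1$ and $X_2$, taking disjoint copies to obtain a common $n_0$. Put
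$$G=X_1^+\sqcup X_2^-,\qquad H=X_1^-\sqcup X_2^+.$$
For every $g$ of radius $\rho$,
$$g(G)-g(H)=n_0\big(g(X_1,o)-g(X_2,o)\big).$$
If $g$ is the indicator of a color of $\chi^T$, the right side is $0$. If $g$ is the indicator of the unrooted ego-network type of $X_1$, it is $n_0$. So $\sigma^1$ distinguishes $G$ and $H$, and $\chi^T$ does not. ∎

### A.3 Proof of Theorem 3

We use the following theorem: a group with a finite presentation satisfying the small cancellation condition $C'(1/6)$ is residually finite. Such a group is hyperbolic and acts properly and cocompactly on a CAT(0) cube complex [24], so it is virtually special and hence residually finite [1].

Choose $d\in(0.16,1/6)$ with $2d>1/3-\varepsilon$, and put $\delta=1/6-d$. By Lemma 4(a), every piece in $W$ is shorter than $L/6$. So every $S\subseteq W$ satisfies $C'(1/6)$.

Each $\Gamma_S$ therefore has a finite quotient in which all nontrivial elements of word length at most $2K+1$ survive. The Cayley graph of this quotient has the same $K$-hop ego-network as $X_S$. By taking disjoint copies, we may assume that all these finite graphs have the same number of nodes. They remain $r$-regular and vertex-transitive.

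Since $L\ge7$, we have $k=\lceil L/12\rceil\le2L/13$. So (2) is at least
$$\tfrac12M^{2d}-O(M^{4/13}\log M)>M^{1/3-\varepsilon}$$
for large $M$.

Every encoding function is constant on each of these graphs. Hence two of them have the same encoding and non-isomorphic ego-networks. They have equal sphere sizes up to distance $K$ and equally many nodes, so no $\chi^t$ distinguishes them, while $\sigma^1$ does. ∎
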